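# A Barrier for Every Fixed Convex Penalty in Completing Random Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-convex penalties such as the matrix γ-norm are used in matrix completion because the nuclear norm is biased. This leaves open whether another convex penalty could do equally well. We prove that none can in the following model. The target is a product of Gaussian factors, with comparable dimensions and rank $\log n\ll r\le n^{o(1)}$. Entries are revealed independently, and the penalty is any convex function chosen before the mask and the data. For a square target with $d_r$ degrees of freedom, every such penalty fails with high probability given $(3-\varepsilon)d_r$ entries. In contrast, the global minimizer of the γ-norm, for small enough γ, is exact given $(1+\varepsilon)d_r$ entries. With $Cd_r$ entries, $C\ge3$, and vanishing Gaussian noise, consistent convex-penalized least squares has asymptotically at least three times the oracle squared error on the observed entries. For Gaussian measurements and $\log n\le r=o(n)$, we prove the same sample barrier. There the nuclear norm attains it, and is therefore asymptotically optimal among all fixed convex penalties.

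## 1 Introduction

Recommender systems and image inpainting both require the estimation of a low-rank matrix from some of its entries. The usual method minimizes the nuclear norm, as proposed by Candès and Recht [2]. Hariri [3] and Yan *et al.* [4] recently showed that its sample size has the optimal order over incoherent matrices.

However, the nuclear norm shrinks the large singular values along with the small ones. Liu *et al.* [1] therefore used the non-convex γ-norm, a spectral version of the penalty of Zhang [5]. Related penalties were studied in [6, 7]. Other authors kept convexity and changed the penalty, using the max-norm [8], the spectral elastic net [9] or low-rank inducing norms [10]. Comparisons with the nuclear norm alone cannot decide between these approaches. One needs to know whether the loss is caused by convexity itself.

The closest earlier answer is due to Celentano and Montanari [11]. They proved a barrier for convex penalties in vector regression with Gaussian design and independent coefficients. Bellec [12] gave lower bounds on the prediction error of convex estimators, including the nuclear norm. Traonmilin *et al.* [13] proved that the nuclear norm is optimal for criteria based on restricted isometry. Its phase transition for Gaussian measurements was located in [14–16]. To our knowledge, no barrier above the degrees of freedom was known for all convex penalties in the completion of Gaussian low-rank matrices of rank $r\gg\log n$.

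In this paper we prove such a barrier for the Gaussian factor model used in the experiments of [1], with $m\asymp n$ and $\log n\ll r\le n^{o(1)}$. It lies at
$$N_\star=d_r+r(\sqrt n+\sqrt m)^2,\qquad d_r=r(n+m-r),$$
which is $(3+o(1))d_r$ for square matrices. The penalty need not be spectral, symmetric, a norm or efficiently computable. It must only be chosen independently of the mask and the data. The same number governs the error on the observed entries under vanishing noise.

The proof shows that convexity bounds the curvature of the penalty at a typical matrix, which in turn confines all its subgradients. Those supported on a sparse random graph then obey a bound of Alon–Boppana type.

Section 2 sets up the model. Section 3 states the lower bounds and develops three tools, and Section 4 proves the bounds. Section 5 compares them with the γ-norm and the nuclear norm. Section 6 concludes.

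## 2 Preliminaries

Let $M=LR^\top$, where $L\in\mathbb R^{n\times r}$ and $R\in\mathbb R^{m\times r}$ have independent standard Gaussian entries. Each position belongs to $\Omega$ independently with probability $p$, and $N=pnm$. The noise $Z$ is a standard Gaussian $n\times m$ matrix. All these objects are independent. The map $P_\Omega$ sets the entries outside $\Omega$ to zero. Unless stated otherwise, $n\to\infty$ and
$$m\asymp n,\qquad N\asymp d_r,\qquad r/\log n\to\infty,\qquad r=n^{o(1)}.\tag{A}$$

**Definition 1 (Fixed convex penalty).** A fixed convex penalty is a proper convex function $P:\mathbb R^{n\times m}\to(-\infty,\infty]$. It may depend on $n,m,r,p$ and the noise level, but not on $(L,R,\Omega,Z)$.

Infinite values allow convex constraints. We study the two problems
$$\min_X P(X)\quad\text{s.t.}\quad P_\Omega X=P_\Omega M,\tag{1}$$
$$\min_X\ \tfrac12\|P_\Omega(X-M-\sigma Z)\|_F^2+P(X).\tag{2}$$

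Independence from $\Omega$ is essential. If $\psi$ has bounded second derivatives, then $\|X-P_\Omega X-\psi(P_\Omega X)\|_F+C\|P_\Omega X\|_F^2$ is convex for large $C$. A mask-dependent penalty can therefore imitate any such decoder $\psi$.

**Definition 2 (Certificate).** A certificate is a subgradient $G\in\partial P(M)$ with $P_\Omega G=G$.

We write "w.h.p." for "with probability tending to one, uniformly in $P$". The tangent space at $M$ is $T=\{AR^\top+LB^\top\}$, of dimension $d_r$. We put $G^\sharp=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$.

We view $\Omega$ as a bipartite graph whose vertices are the rows and columns. Given a constant $K$, a vertex is *regular* if its ball of radius $K$ induces a tree. An edge is regular if both its ends are. Under (A), Chernoff's bound and counting paths give the following facts.

- W.h.p. all row degrees are $(1+o(1))pm$ and all column degrees are $(1+o(1))pn$. Both are of order $r$.
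- Two given distinct vertices are within a fixed distance with probability at most $n^{-1+o(1)}$.
- A given vertex has a cycle within a ball of fixed radius with probability at most $n^{-1+o(1)}$.

**Lemma 1.** *For each convex set $\mathcal C$, almost surely $M$ is not on the boundary of $\mathcal C$.*

*Proof.* Let $(L,R)$ be a Lebesgue density point of $\{(L,R):LR^\top\in\overline{\mathcal C}\}$. If $M$ is on the boundary, there is $G\ne0$ such that
$$q(A,B)=\langle G,AR^\top+LB^\top+AB^\top\rangle\le0$$
whenever $(L+A,R+B)$ lies in that set. Either $q$ has a nonzero linear part, or it is a nonzero polynomial that is odd in $A$. In both cases $q>0$ on asymptotically half of a small ball around zero. This contradicts density one. □

## 3 Methodology

Our main results are the following.

**Theorem 1.** *Assume (A), fix $\varepsilon>0$, and let $N\le(1-\varepsilon)N_\star$. For every fixed convex penalty, w.h.p. $M$ is not the unique solution of (1).*

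**Theorem 2.** *Assume (A) and fix $\varepsilon>0$. There is a sequence $\beta_n\to0$ with the following property. For each $\sigma>0$, let $\hat X_\sigma$ be a measurable solution of (2) with a fixed convex penalty $P_\sigma$. For any function $\eta(\sigma)$ that tends to zero with $\sigma$,*
$$\limsup_{\sigma\to0}\Pr\Big(\|\hat X_\sigma-M\|_F\le\eta(\sigma),\ \ \|P_\Omega(\hat X_\sigma-M)\|_F^2\le(1-\varepsilon)\min(N,N_\star)\sigma^2\Big)\le\beta_n.$$

Thus a convex estimator is either inconsistent as $\sigma\to0$, or has squared error at least about $\min(N,N_\star)\sigma^2$ on $\Omega$. The oracle value is $d_r\sigma^2$; see Theorem 3.

### 3.1 A Common Bound for All Subgradients

We use Alexandrov's theorem: the gradient of a locally semiconvex function is differentiable almost everywhere, relative to its domain [20, Theorem 13.51]. The first lemma is a Gaussian form of the normal-map argument in the Alexandrov–Bakelman–Pucci method [17].

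**Lemma 2.** *Let $f$ be convex and $x$ standard Gaussian. Let $\mathcal U$ be the set of interior points of $\operatorname{dom}f$ where $f$ is twice differentiable in the above sense and $\nabla f\neq0$. On $\mathcal U$, put $\nu=\nabla f/|\nabla f|$, and let $\kappa_i\ge0$ be the eigenvalues of $\nabla^2f/|\nabla f|$ compressed to $\nu^\perp$. For $\tau,u>0$,*
$$\Pr\Big(x\in\mathcal U,\ \sum_i\log(1+\tau\kappa_i)>\tau\langle x,\nu\rangle+\tau^2/2+u\Big)\le e^{-u}.$$

*Proof.* The map $x\mapsto x+\tau\nu(x)$ is injective on $\mathcal U$. Indeed, suppose that $x,x'$ have the same image $y$ and $f(x')\le f(x)$. Then $\langle\nu(x),x'-x\rangle\le0$, so $\tau^2=|y-x'|^2\ge\tau^2+|x-x'|^2$.

The Jacobian of the map is $\prod_i(1+\tau\kappa_i)$. Up to a null set, $\mathcal U$ is a countable union of sets on which the map is Lipschitz, so the area formula applies [21, 3.1.8 and 3.2.5]. The image has Gaussian measure at most one. Hence
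$$\mathbb E\Big[1_{\mathcal U}\prod_i(1+\tau\kappa_i)\,e^{-\tau\langle x,\nu\rangle-\tau^2/2}\Big]\le1.$$
Markov's inequality finishes the proof. □

**Lemma 3.** *Assume only $m\asymp n$ and $\log n\le r\le\min(n,m)$. W.h.p., either $P(M)=\infty$, or $\partial P(M)$ is nonempty and compact and the following holds. The quantities*
$$g=\begin{pmatrix}GR\\G^\top L\end{pmatrix},\qquad\Lambda=\langle G,M\rangle$$
*are the same for all $G\in\partial P(M)$. Let $G_0$ be the subgradient of least Frobenius norm. There is a matrix $H\succeq0$, determined by $(L,R)$, with*
$$H\succeq(G-G_0)^\sharp\quad\text{for all }G\in\partial P(M),\tag{3}$$
$$r\operatorname{tr}H\le(2+o(1))\max\{\Lambda,\ r^{1/3}\|g\|_F\}.\tag{4}$$

*Proof.* By Lemma 1 we may assume that $M$ is interior to $\operatorname{dom}P$. The function $f(L,R)=P(LR^\top)$ is convex in each factor. Locally it is a supremum of quadratics with bounded Hessians, so it is semiconvex and almost everywhere twice differentiable. For $G\in\partial P(M)$,
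$$f(L+A,R+B)\ge f(L,R)+\langle G,AR^\top+LB^\top+AB^\top\rangle.$$
Therefore $\nabla f=g$, $\Lambda=\langle L,\nabla_Lf\rangle=\langle R,\nabla_Rf\rangle$, and
$$\nabla^2f\succeq G^\sharp\otimes I_r.\tag{5}$$

*Step 1: the trace outside a small subspace.* Condition on $R$ and apply Lemma 2 to $f(\cdot,R)$ with $u=r^{1/4}$. Put $b=\max\{\langle L,\nu\rangle,r^{1/3}\}$, and choose a power of two $\tau$ with $\sqrt r\le\tau b<2\sqrt r$. W.h.p. $b=O(n)$, so a union bound over $O(\log n)$ values of $\tau$ suffices. Both $\tau^2$ and $u$ are $o(\tau b)$. Hence
$$\sum_i\log(1+\tau\kappa_i)\le(1+o(1))\tau b.$$
Only $O(r^{3/4})$ indices can have $\tau\kappa_i>r^{-1/4}$. The remaining $\kappa_i$ sum to at most $(1+o(1))b$. Discard the former eigendirections and $\nu$.

On the set where $\nabla_Lf=0$, the Hessian in $L$ vanishes almost everywhere, and nothing needs to be discarded. Arguing likewise for $R$, we obtain a block diagonal orthogonal projection $Q$ of corank $O(r^{3/4})$ with
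$$\theta:=\operatorname{tr}(Q\nabla^2f\,Q)\le(2+o(1))\max\{\Lambda,r^{1/3}\|g\|_F\}.$$

*Step 2: removing the small subspace.* Let $H$ have minimal trace subject to (3). Taking $G=G_0$ shows that $H\succeq0$. Let $\Gamma=(G-G_0)^\sharp$ and $W=2\operatorname{diag}(H_{11},H_{22})$. Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $\Gamma$, and $W$ is the sum of $H$ and its conjugate. Thus
$$-W\preceq\Gamma\preceq W.\tag{6}$$

Use square brackets for quadratic forms on $\mathbb R^{(n+m)\times r}$, with $\Gamma$ and $W$ acting on each column. Put $\mathcal H=\nabla^2f-G_0^\sharp\otimes I_r$ and $Q'=I-Q$. By (5) and (6), for any $\xi>0$,
$$\Gamma[a]=\Gamma[Qa]+2\langle a,\Gamma Q'a\rangle-\Gamma[Q'a]\le\mathcal H[Qa]+\xi W[a]+(1+\xi^{-1})W[Q'a].$$
Take $a=xe_j^\top$ and average over $j=1,\dots,r$. The right side becomes a quadratic form in $x$ that satisfies (3). Since $Q$ is block diagonal, $\operatorname{tr}(Q\mathcal HQ)=\theta$. Minimality of $H$ gives
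$$r\operatorname{tr}H\le\theta+2\xi r\operatorname{tr}H+2(1+\xi^{-1})\operatorname{rank}(Q')\operatorname{tr}H.$$
The choice $\xi=r^{-1/8}$ proves (4). □

Testing (6) on singular vectors and on coordinate vectors gives
$$\|G-G_0\|_*\le\operatorname{tr}H,\qquad|(G-G_0)_{uv}|\le H_{uu}+H_{vv}.\tag{7}$$

### 3.2 Certificates on a Sparse Graph

The matrix $H$ does not depend on $\Omega$. We exploit this by testing (3) on vectors built from non-backtracking paths, as in weighted Alon–Boppana bounds [18].

**Lemma 4.** *Fix integers $\ell\ge2$ and $K\ge2\ell$. Condition on $(L,R)$ as in Lemma 3, and put $t=\operatorname{tr}H$. W.h.p. over $\Omega$, every certificate $G$ satisfies the following.*

*(a) $\|G\|_F\le2t$, and the sum of $|G_e|$ over irregular edges is at most $n^{-1/5}t$.*

*(b) Let $S$ be any matrix supported on regular edges, with row norms at most $a$, column norms at most $b$, and $S_e^2\le\eta\min(a,b)^2$ for all $e$, where $0<\eta<1$. Then*
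$$(1-1/\ell)(1-\eta)^\ell\sum_e|G_e||S_e|\le(1+o(1))\frac{ab}{a+b}\cdot\frac t2.$$

*Proof.* Write $u\sim v$ if $u\ne v$ and their distance in $\Omega$ is at most $2\ell$. By Markov's inequality, w.h.p.
$$\|P_\Omega G_0\|_F\le n^{-1/3}\|G_0\|_F,\qquad\sum_{u\sim v}|(G_0^\sharp)_{uv}|\le n^{1/20}\|G_0\|_F.\tag{8}$$
Likewise, the sum of $H_{vv}$ over the ends of irregular edges is at most $n^{-1/2}t$.

Since $G_0$ has least norm, $\|G_0\|_F^2\le\langle G_0,G\rangle\le\|P_\Omega G_0\|_F\|G\|_F$. Together with (7), this gives $\|G_0\|_F\le2n^{-1/3}t$ and $\|G\|_F\le2t$. The rest of (a) follows from (7), (8) and the degree bound.

For (b), the case $t=0$ is trivial, so we normalize $t=1$. We also change the signs of $S$ so that $G_eS_e\ge0$ for all $e$.

*Step 1: the test matrix.* Set $s_v=a$ at row vertices and $s_v=b$ at column vertices. Attach locally finite weighted trees to the graph of regular edges, so that the squared weights at each vertex $v$ sum to exactly $s_v^2$. New edges also obey the bound on $S_e^2$.

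For $w$ at distance less than $\ell$ from $v$, let $\phi_v(w)$ be the product of $S_{xy}/s_x$ over the steps $x\to y$ of the unique shortest path from $v$ to $w$. Otherwise let $\phi_v(w)=0$. On the original vertices, define $\Sigma_{uv}=\langle\phi_u,\phi_v\rangle/\ell$.

The number $\phi_v(w)^2$ is the probability of this path for the walk with transition probabilities $S_{xy}^2/s_x^2$. Hence $\Sigma\succeq0$ and $\Sigma_{vv}\le1$.

Let $uv$ be a regular edge and $0\le k\le\ell-2$. For $w$ at distance $k$ from $u$ on the side away from $v$, we have $\phi_v(w)=(S_{uv}/s_v)\phi_u(w)$. The squares $\phi_u(w)^2$ sum to at least $(1-\eta)^k$ over these $w$, because each step excludes one edge. Adding the contributions of both sides and using (a), we get
$$\langle G^\sharp,\Sigma\rangle\ge2\Big(\frac1a+\frac1b\Big)\Big(1-\frac1\ell\Big)(1-\eta)^\ell\sum_e|G_e||S_e|-o(1).$$

It remains to prove $\langle G^\sharp,\Sigma\rangle\le1+o(1)$. The entries of $\Sigma$ are bounded by one, and its off-diagonal entries vanish unless $u\sim v$. Let $D=n^{o(1)}$ bound the sizes of the balls of radius $2\ell$. Then $D$ also bounds the absolute row sums and the operator norm of $\Sigma$.

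*Step 2: the large eigenvalues of $H$.* Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue above $n^{-1/10}$. Its rank is at most $n^{1/10}$. Put $\pi_v=\Pi_{vv}$ and $J=\{v:\pi_v>n^{-1/2}\}$, so that $|J|\le n^{3/5}$. Writing $1_J$ for the coordinate projection, define
$$E=\Pi1_{J^c},\qquad\Sigma'=(I-E)\Sigma(I-E)^\top.$$
Then $\langle H,\Sigma'\rangle=\langle H',\Sigma\rangle$, where $H'=H(I-\Pi)+1_JH\Pi1_J$. This matrix is positive semidefinite, has trace at most one, and does not depend on $\Omega$. Moreover,
$$\sum_{u,v}|H'_{uv}|\le(n+m)n^{-1/20}+n^{3/5}.$$
Thus w.h.p. $\sum_{u\sim v}|H'_{uv}|=o(1)$. By (3),
$$\langle(G-G_0)^\sharp,\Sigma'\rangle\le1+o(1).$$

*Step 3: the corrections.* We have $\Sigma-\Sigma'=E\Sigma+\Sigma E^\top-E\Sigma E^\top$, whose Frobenius norm is at most $3Dn^{1/20}$. By (8) and $\|G_0\|_F\le2n^{-1/3}$, it follows that $\langle G_0^\sharp,\Sigma'\rangle=o(1)$. Next,
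$$|(E\Sigma)_{uv}|\le Dn^{-1/4}\sqrt{\pi_u},\qquad|(E\Sigma E^\top)_{uv}|\le D\sqrt{\pi_u\pi_v}.$$
The squares of the first bounds sum over the edges to $O(D^3n^{-2/5})$. Also $\mathbb E\sum_{uv\in\Omega}\pi_u\pi_v\le pn^{1/5}$. So w.h.p. the restriction of $\Sigma-\Sigma'$ to the edges has Frobenius norm $o(1)$, and $\langle G^\sharp,\Sigma-\Sigma'\rangle=o(1)$.

None of the events used involves the choice of $G$ or $S$. This proves (b). □

### 3.3 A Local Least-Squares Fit

We next construct the matrix $S$ to which Lemma 4 will be applied. The construction is a tree version of leave-one-out least squares [19], and does not involve $P$.

**Lemma 5.** *Suppose that $N\ge(1+c)d_r$ for a constant $c>0$. Fix $\varepsilon>0$ and let $c_1^2+c_2^2=1$. There is a random $F=AR^\top+LB^\top$ such that, for every sufficiently large constant $K$, the following hold w.h.p.*

*(a) All entries of $S=P_\Omega(c_1M/\sqrt r+c_2Z-F)$ are $O(\sqrt r)$. At each regular vertex, the incident entries are $O(\sqrt{\log n})$ and have mean square at most $1-d_r/N+\varepsilon$.*

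*(b) For a given matrix $g$ determined by $(L,R)$, with rows $g_v$,*
$$\Big|\Big\langle g,\begin{pmatrix}A\\B\end{pmatrix}\Big\rangle\Big|\le r^{1/4}\Big(r^{-1/2}\|g\|_F+n^{-1/8}\sum_v|g_v|\Big).$$

*Proof.* Write the factor row at vertex $v$ as $\omega_vx_v$, where $|x_v|=\sqrt r$. W.h.p. all $\omega_v=1+o(1)$. Put
$$y_{uv}=c_1\langle x_u,x_v\rangle/\sqrt r+c_2Z_{uv}/(\omega_u\omega_v).$$
Starting from $a^0_{u\to v}=0$, define on directed edges
$$z^k_{u\to v}=y_{uv}-\langle a^k_{u\to v},x_v\rangle,\qquad a^{k+1}_{u\to v}=\operatorname*{argmin}_{a\perp x_u}\sum_{w\in\partial u\setminus\{v\}}\big(z^k_{w\to u}-\langle a,x_w\rangle\big)^2.$$
Here $\partial u$ is the set of neighbours of $u$, and ties are resolved by least norm.

For a large constant $k$, define $a_u$ in the same way as $a^{k+1}_{u\to v}$, but using all neighbours. Replace $a_u$ by zero if the ball of radius $k+1$ around $u$ is not a tree, or if $|a_u|$ exceeds a large constant $C_0$. The rows of $A$ and $B$ are $\omega_ua_u$. Thus
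$$S_{uv}=\omega_u\omega_v\big(y_{uv}-\langle a_u,x_v\rangle-\langle a_v,x_u\rangle\big),$$
and w.h.p. all entries are $O(\sqrt r)$. Take $K\ge k+3$.

*Step 1: one regression.* Condition on $\Omega$ and the $\omega_v$, and work inside a tree neighbourhood. Put $\alpha_u=nr/N$ at row vertices and $\alpha_u=mr/N$ at column vertices. The degree $d$ of $u$ is $(1+o(1))r/\alpha_u$.

Rotate each branch at $u$ by an independent uniform orthogonal map fixing $x_u$. This preserves the joint law and all incoming scalars $z^j_{w\to u}$. Consequently the directions of the components of the $x_w$ orthogonal to $x_u$ are independent, uniform, and independent of the incoming scalars. Up to row factors $1+o(1)$, the design is therefore a standard Gaussian matrix $X$ with $r-1$ columns, independent of the response $z$.

It follows that all leverages are $\alpha_u+o(1)$, and that the coefficient vector and the residual satisfy
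$$|a|^2=\Big(\frac{\alpha_u}{1-\alpha_u}+o(1)\Big)\frac{|z|^2}d,\qquad|\text{residual}|^2=(1-\alpha_u+o(1))|z|^2.\tag{9}$$
Indeed, the leverages and the residual fraction have beta distributions. The ratio $|a|^2/|z|^2$ is a quadratic form in a uniform unit vector, with operator norm $O(1/r)$ and trace $\operatorname{tr}(X^\top X)^{-1}$. The diagonal entries of $(X^\top X)^{-1}$ are reciprocals of chi-square variables with $d-r+O(1)$ degrees of freedom. The row factors cause only $o(1)$ errors because $X$ is well conditioned.

For each fixed tolerance, these estimates fail with probability $e^{-\Omega(r)}$. As $r/\log n\to\infty$, they hold for all the regressions at once. They also apply to the responses $z^j-z^{j-1}$.

*Step 2: the recursion.* Given $x_u,x_w,Z_{uw}$ and its own norm, the vector $a^j_{w\to u}$ has a uniform direction in $x_w^\perp$. Different branches are independent given $x_u$. Up to factors $1+o(1)$, we can thus write
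$$\langle x_u,x_w\rangle/\sqrt r=\zeta_w,\qquad\langle a^j_{w\to u},x_u\rangle=|a^j_{w\to u}|\,\zeta'_w,$$
where all $\zeta_w,\zeta_w',Z_{uw}$ are independent standard Gaussians. If the incoming vectors have squared norms $s+o(1)$, the incoming scalars have mean square $1+s+o(1)$. The same representation holds for $a^j-a^{j-1}$.

By (9) and induction, $|a^j_{u\to v}|^2=s_u^j+o(1)$, where
$$s_u^0=0,\qquad s_u^{j+1}=q_u(1+s_v^j),\qquad q_u=\alpha_u/(1-\alpha_u).$$
The squared norms of successive differences obey the same recursion without the constant term.

Put $\alpha=\alpha_u+\alpha_v=d_r/N+o(1)$. Since $\alpha$ stays below a constant less than one, so does $q_uq_v$. The differences therefore decay geometrically, and $s_u^j$ increases to $\alpha_u/(1-\alpha)$. In particular, the truncation at $C_0$ is inactive at regular vertices and their neighbours. All the scalars considered are $O(\sqrt{\log n})$.

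*Step 3: the residual.* Let $h_{uv}$ be the leverage of $v$ in the full regression at $u$. Put
$$e_{uv}=z^k_{v\to u}-\langle a^{k+1}_{u\to v},x_v\rangle,\qquad\Delta_{u\to v}=\langle a^{k+1}_{u\to v}-a^k_{u\to v},x_v\rangle.$$
The leave-one-out identity says that
$$\langle a_u,x_v\rangle=\langle a^{k+1}_{u\to v},x_v\rangle+h_{uv}e_{uv}.$$
The residual at $u$ is thus $(1-h_{uv})e_{uv}$. By (9), the mean of $e_{uv}^2$ over $v\in\partial u$ is at most $(1-\alpha)^{-1}+o(1)$. Applying the identity at both ends gives
$$\frac{S_{uv}}{\omega_u\omega_v}=(1-h_{uv}-h_{vu})e_{uv}+O\big(|\Delta_{u\to v}|+|\Delta_{v\to u}|\big).$$
The incoming differences at $u$ have small mean square by Step 2. The outgoing ones are leave-one-out predictions from the responses $z^k-z^{k-1}$. They also have small mean square, because the leverages stay away from one. For large $k$ this proves (a).

*Step 4: independence from $g$.* Given $\Omega$ and the factor row at $v$, the law of $a_v$ is orthogonally invariant in $x_v^\perp$. So it has mean zero and covariance at most $C_0^2I/(r-1)$. If the balls of radius $k+1$ around $v$ and $v'$ are disjoint, then $a_v$ and $a_{v'}$ are conditionally independent. For $v\ne v'$, these balls meet with probability $n^{-1+o(1)}$.

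Now consider one entry of $\mathbb E[a_va_{v'}^\top\mid L,R]$. Changing a factor row other than those at $v,v'$ changes it by at most $n^{-1+o(1)}$. By McDiarmid's inequality, it is within $n^{-1/3}$ of its mean given those two rows, except with probability $\exp(-n^{1/3-o(1)})$. Hence w.h.p., for all $v,v'$,
$$\big\|\mathbb E[a_va_{v'}^\top\mid L,R]\big\|_{\rm op}\le\frac{C_0^2}{r-1}1_{v=v'}+n^{-1/4}.$$
Chebyshev's inequality, conditionally on $(L,R)$, gives (b). □

## 4 Analysis of Convex Penalties

We now combine the three tools.

**Proposition 1.** *Assume (A) and fix $\varepsilon>0$. W.h.p. every certificate satisfies*
$$\|P_\Omega Z-G\|_F^2>(1-\varepsilon)\min(N,N_\star).\tag{10}$$
*If $N\le(1-\varepsilon)N_\star$, then w.h.p. there is no nonzero certificate.*

*Proof.* First suppose that $N\ge(1+c)d_r$, and let $G\ne0$ be a certificate. Then $t=\operatorname{tr}H>0$ by Lemma 4(a).

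W.h.p., at each vertex the matrix of neighbouring factor rows has operator norm $O(\sqrt r)$. Hence $\|g\|_F=O(\sqrt r\|G\|_F)=O(\sqrt r\,t)$. The second term in the maximum in (4) is therefore $o(rt)$, which forces
$$0<t\le(2+o(1))\Lambda/r.\tag{11}$$

Lemma 4 with $S_e=1$ on regular edges gives $\sum_e|G_e|=O(\sqrt r\,t)$. Thus $\sum_v|g_v|=O(rt)$. Take $F$ and $S$ from Lemma 5, and put $\mu=\Lambda/\sqrt r$. By Lemma 5(b),
$$|\langle G,F\rangle|=O(r^{1/4}t)=o(\mu).$$
Irregular edges also contribute $o(\mu)$ to $\langle G,S\rangle$.

On regular edges we apply Lemma 4(b) with $a^2=pms^2$ and $b^2=pns^2$, where $s^2$ is arbitrarily close to $1-d_r/N$. Here $\eta=O(\log n/r)\to0$, and $\ell$ can be arbitrarily large. Set
$$\kappa^2=\frac{N-d_r}{r(\sqrt n+\sqrt m)^2},\qquad x=\langle G,Z\rangle.$$
Lemma 4(b) with (11), and the Cauchy–Schwarz inequality, give respectively
$$c_1\mu+c_2x\le(\kappa+o(1))\mu,\tag{12}$$
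$$c_1\mu+c_2x\le(1+o(1))\sqrt{N-d_r}\,\|G\|_F+o(\mu).\tag{13}$$

A certificate remains one when $\Omega$ is enlarged. For the last assertion we may therefore take $N=(1-\varepsilon)N_\star$ with $\varepsilon\le1/4$. Then $N\ge3d_r/2$, and $\kappa$ stays below a constant less than one. With $c_1=1$ and $c_2=0$, inequality (12) contradicts $\mu>0$.

For (10), fix a small $\xi>0$ and enlarge the mask to expected size $N'=\max\{N,(1+\xi)N_\star\}$. For this mask $\kappa>1$. Choose $c_1=1/\kappa$ and $c_2=\sqrt{1-\kappa^{-2}}$. If $x>0$, then (12) gives $c_1\mu\ge(1-o(1))c_1^2x/c_2$. Substituting in (13), we obtain
$$x\le(1+o(1))c_2\sqrt{N'-d_r}\,\|G\|_F=(1+o(1))\sqrt{N'-N_\star}\,\|G\|_F.$$
This bound is trivial if $x\le0$. Every certificate for the original mask therefore satisfies
$$\|P_\Omega Z-G\|_F^2\ge\|P_\Omega Z\|_F^2-(1+o(1))(N'-N_\star)\ge\min(N,N_\star)-(\xi+o(1))N_\star.$$
Since $N\asymp N_\star$, a small enough $\xi$ gives (10). □

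*Proof of Theorem 1.* W.h.p. some entry is unobserved. Suppose that $M$ is the unique solution of (1). Then $P(M)<\infty$, and by Lemma 1 $M$ is almost surely interior to $\operatorname{dom}P$. The optimality condition provides a certificate, which is zero by Proposition 1. So $M$ belongs to the convex set of unconstrained minimizers of $P$. By Lemma 1 it is almost surely interior to that set, contradicting uniqueness. □

*Proof of Theorem 2.* Fix $n$ and a sequence $\sigma\to0$ that attains the limit superior. Optimality in (2) gives
$$G_\sigma:=P_\Omega Z-P_\Omega(\hat X_\sigma-M)/\sigma\in\partial(P_\sigma/\sigma)(\hat X_\sigma).$$
Restrict the law of $(L,R,\Omega,Z,\hat X_\sigma,G_\sigma)$ to the event in the theorem. These measures are tight. Let $\varrho$ be a weak limit along a subsequence. Its mass is the limit superior, and its $(L,R,\Omega,Z)$-marginal is dominated by the original law. On its support, $\hat X=M$, $P_\Omega G=G$, and (10) fails.

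Any finite set of support points can be approximated by points with one common value of $\sigma$. The pairs $(M,G)$ in the support are therefore cyclically monotone. By Rockafellar's theorem [22, Theorem 24.8], they lie in the subdifferential of a single proper convex function $P_0$. This is a fixed convex penalty. Proposition 1 bounds the mass of $\varrho$ by a quantity $\beta_n\to0$ that does not depend on $P_0$. □

## 5 Comparisons

### 5.1 The γ-Norm

The penalty used in [1] is $\|X\|_\gamma=\sum_i\int_0^{\sigma_i(X)}(1-s/\gamma)_+\,ds$. We show that it is subject to neither lower bound. The proof adapts closure arguments from graph rigidity [23, 24], and the passage from vertex-redundant to unique completability [25].

**Theorem 3.** *Assume (A), fix $\varepsilon>0$, and let $N\ge(1+\varepsilon)d_r$. W.h.p. there is $\gamma_0(M,\Omega)>0$ such that the following hold for $0<\gamma<\gamma_0$.*

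*(a) $M$ is the unique global solution of (1) with $P=\|\cdot\|_\gamma$.*

*(b) As $\sigma\to0$, problem (2) with $P=\sqrt\sigma\|\cdot\|_\gamma$ has local minimizers $\hat X_\sigma\to M$ with*
$$\lim_{\sigma\to0}\sigma^{-2}\|P_\Omega(\hat X_\sigma-M)\|_F^2=(1+o(1))d_r.$$

*Proof.* Almost surely the entries of $L$ and $R$ are algebraically independent over $\mathbb Q$.

*Step 1: most entries are determined.* Given $(L,R,\Omega)$, the squared distance from $P_\Omega Z$ to $P_\Omega T$ is chi-square with $|\Omega|-\dim P_\Omega T$ degrees of freedom. Lemma 5(a) with $c_1=0$ thus gives $\mathbb E\dim P_\Omega T=(1-o(1))d_r$, already when $N=(1+\varepsilon/2)d_r$.

Call a position *determined* if every element of $T$ that vanishes on $\Omega$ vanishes there. By algebraic independence, this property depends only on $\Omega$. The expected number of undetermined positions decreases with $p$, and is at most the derivative in $p$ of $\mathbb E\dim P_\Omega T$. Integration shows that it is $o(nm)$ when $N\ge(1+\varepsilon)d_r$.

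*Step 2: $P_\Omega$ is injective on $T$.* Fix a small $\eta>0$. Choose $2r+2r^2+1$ rows, numbered from one, whose sets $J_i$ of determined columns have size at least $(1-\eta)m$. Let $J$ consist of the columns lying in at least $r$ of $J_1,\dots,J_{2r}$. Then $|J|\ge(1-2\eta)m$.

Let $\mathcal B_s$ be the space of matrices $(B_j)_{j\in J}$ for which the equations
$$\langle A_i,R_j\rangle+\langle L_i,B_j\rangle=0\qquad(i\le s,\ j\in J\cap J_i)$$
have a solution $A$. The vectors $A_1,\dots,A_{2r}$ determine $B_J$, so $\dim\mathcal B_{2r}\le2r^2$. Thus $\mathcal B_s=\mathcal B_{s-1}$ for one of the chosen rows $s>2r$.

With $J'=J\cap J_s$, this says that $B_{J'}L_s\in\operatorname{col}(R_{J'})$ for every $B\in\mathcal B_{s-1}$. This is a linear condition on $L_s$ with coefficients rational in the other variables. By algebraic independence it holds for every vector in place of $L_s$. Hence $B_{J'}=R_{J'}C$ for an $r\times r$ matrix $C$.

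Now suppose that $AR^\top+LB^\top$ vanishes on $\Omega$. After replacing $(A,B)$ by $(A+LC^\top,B-RC)$, at most $3\eta m$ rows of $B$ are nonzero. Let $I_1$ and $I_2$ index the nonzero rows of $A$ and $B$. Each vertex in either set has fewer than $r$ neighbours outside the other set. Its degree is at least $(1+\varepsilon/2)r$.

By the matrix Bernstein inequality, the centred adjacency matrix has norm $O(\sqrt{r\log n})=o(r)$ w.h.p. Counting edges between the two sets gives
$$\tfrac12\varepsilon r\max(|I_1|,|I_2|)\le p|I_1||I_2|+o(r)\sqrt{|I_1||I_2|}.$$
For small $\eta$, both sets must be empty.

Injectivity also holds after deleting any one row, simultaneously for all rows. To see this, split the rows into a large constant number of groups and apply Step 1 with each group removed. This supplies the rows needed in Step 2.

*Step 3: uniqueness at rank $r$.* Let $X$ be a completion of rank at most $r$, and delete row $i$. By Step 2, the remaining observations have transcendence degree $r(n-1+m-r)$, which is the dimension of the corresponding determinantal variety. The remaining part of $X$ therefore has rank $r$ and is algebraic over these observations.

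Let $V$ be the row space of $X$, and $\Omega_i$ the observed columns in row $i$. We have $R_{\Omega_i}L_i\in V|_{\Omega_i}$. The coefficients of this linear condition are algebraic over the variables other than $L_i$, so it holds for every vector in place of $L_i$. Comparing dimensions gives $V|_{\Omega_i}=\operatorname{col}(R_{\Omega_i})$ for all $i$.

For $b\in V$ we can consequently find $A$ such that $AR^\top+Le_1b^\top$ vanishes on $\Omega$. Injectivity gives $b\in\operatorname{col}R$. Each row has at least $r$ observations, so $X=M$.

*Step 4: the penalty.* The vector $P_\Omega M$ has transcendence degree $d_r$. It lies outside the Zariski closure of the image of the matrices of rank less than $r$, and hence at positive distance from that image. So there is $\gamma_0>0$ such that $\sigma_r(X)\ge\gamma_0$ for every completion $X$. For $\gamma<\gamma_0$, every completion has $\|X\|_\gamma\ge r\gamma/2$, with equality only at rank $r$. This proves (a).

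For (b), $P_\Omega$ embeds a neighbourhood of $M$ in the rank-$r$ manifold. Let $\hat X_\sigma$ be the least-squares fit in this neighbourhood. Then $P_\Omega(\hat X_\sigma-M)/\sigma$ tends to the projection of $P_\Omega Z$ onto $P_\Omega T$, whose squared norm is chi-square with $d_r$ degrees of freedom.

If $X$ is near $\hat X_\sigma$ and $X_r$ is its best rank-$r$ approximation, then $\|X\|_\gamma\ge\|X_r\|_\gamma+\frac12\|X-X_r\|_F$. The residual has norm $O(\sigma)$, which is eventually below $\sqrt\sigma/2$. So the objective at $X$ is at least its value at $X_r$, and $\hat X_\sigma$ is a local minimizer. □

### 5.2 The Nuclear Norm under Gaussian Measurements

The number $N_\star$ is the known low-rank transition of the nuclear norm for Gaussian measurements [14–16]. Lemma 3 shows that no fixed convex penalty improves on it.

**Theorem 4.** *Let $m\asymp n$ and $\log n\le r=o(n)$, and fix $\varepsilon>0$. Replace $P_\Omega$ in (1) by $N$ independent standard Gaussian measurements, with $P$ chosen independently of them. If $N\le(1-\varepsilon)N_\star$, then for every fixed convex penalty w.h.p. $M$ is not the unique solution. If $N\ge(1+\varepsilon)N_\star$, then w.h.p. it is the unique solution for the nuclear norm.*

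*Proof.* As in Theorem 1, we may assume that $\partial P(M)$ is nonempty, compact and does not contain zero. Put
$$\delta=\mathbb E_Z\operatorname{dist}^2\big(Z,\operatorname{cone}\partial P(M)\big).$$
By Amelunxen *et al.* [16, Theorem II and Section 4], the probability of unique recovery tends to zero or one according as $(N-\delta)/\sqrt{nm}$ tends to $-\infty$ or $+\infty$.

For the nuclear norm, scale the subdifferential by $\tau=\sqrt n+\sqrt m$. This gives the standard bound
$$\delta\le d_r+r\tau^2+n\,\mathbb E(\|Z\|_{\rm op}-\tau)_+^2=N_\star+O(n).$$

For general $P$, Lemma 3 shows that all subgradients have the same projection $G_T$ onto $T$. W.h.p. $\Lambda\le(1+o(1))\sqrt{nmr}\|G_T\|_F$ and $\|g\|_F=O(\sqrt n\|G_T\|_F)$. Thus
$$\operatorname{tr}H\le(2+o(1))\sqrt{nm/r}\,\|G_T\|_F.\tag{14}$$

Fix $\xi>0$. By the Marchenko–Pastur law, there is $k\asymp n$ such that w.h.p. the $k$ largest singular values of $Z$ exceed $(1-\xi)(\sqrt n+\sqrt m)$. Let $u_i,v_i$ be their singular vectors, which form independent uniform frames. Put $\Delta=\sum_{i\le k}u_iv_i^\top$ and $w_i=(\sqrt n\,u_i,\sqrt m\,v_i)$.

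For a fixed unit vector $y$, the sum $\sum_i\langle y,w_i\rangle^2$ has mean $k$ and variance $O(k)$. Expanding $H$ in eigenvectors shows that w.h.p. $\sum_iw_i^\top Hw_i=(1+o(1))k\operatorname{tr}H$. By (3) and (14), all subgradients satisfy
$$\langle G-G_0,\Delta\rangle\le(1+o(1))k\|G_T\|_F/\sqrt r.$$
Also $|\langle G_0,\Delta\rangle|\le\|G_0\|_F$ w.h.p., since its second moment is $k\|G_0\|_F^2/(nm)$.

Suppose that $\|Z-\tau G\|_F^2\le N_\star$ for some $\tau\ge0$ and $G\in\partial P(M)$. Then $\tau\|G_0\|_F\le\tau\|G\|_F=O(n)$, and $|\langle Z-\tau G,\Delta\rangle|\le\sqrt{kN_\star}=o(k\sqrt n)$. It follows that
$$\tau\|G_T\|_F\ge(1-\xi-o(1))\sqrt r(\sqrt n+\sqrt m).$$
Since $G_T$ is independent of $Z$, projecting onto $T$ gives, w.h.p.,
$$\|Z-\tau G\|_F^2\ge(1-o(1))\big(d_r+\tau^2\|G_T\|_F^2\big)\ge(1-2\xi-o(1))N_\star.$$
As $\xi$ is arbitrary, $\delta\ge(1-o(1))N_\star$. □

## 6 Conclusion

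For square Gaussian targets of rank $\log n\ll r\le n^{o(1)}$, every fixed convex penalty needs asymptotically at least three times as many entries as the γ-norm. With at least $N_\star$ entries, still of order $d_r$, and vanishing noise, it also incurs at least three times the oracle squared error on the observed entries, unless it is inconsistent. In this setting the deviation that motivated [1] cannot be removed by another convex penalty.

We have proved that the barrier is attained only for Gaussian measurements, not for entry sampling. We have not treated ranks polynomial in $n$ under entry sampling, or sharp error bounds on the unobserved entries. Theorem 3 concerns minimizers of the γ-norm and does not assert that a particular algorithm finds them.
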